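# Which I.I.D. Subgaussian Projections Preserve Volumes?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Magen and Zouzias proved that a Gaussian projection of $n$ points onto $O(k/\varepsilon+\varepsilon^{-2}\log n)$ dimensions keeps the volume of each subset of size $s\le k$ within a factor $(1\pm\varepsilon)^{s-1}$. They asked whether $\pm1$ matrices, or the fast transform of Ailon and Chazelle, can do the same. For $k,1/\varepsilon\le n^{1/4}$ we determine, up to constant factors, the dimension required by every matrix with i.i.d. centred subgaussian entries. It is the Gaussian dimension plus one term, which measures the concentration of sums of the entries at exponentially small scales. For random signs the extra term is $k\log n/\log k$, and for entries uniform on $2^b$ equally spaced values it is $k\log n/(b+\log k)$. Thus for fixed $\varepsilon$ and $k=\Theta(\log n)$, signs need $\Theta(\log^2n/\log\log n)$ dimensions where Gaussians need $\Theta(\log n)$. We also show that, for $3\le k\le n^{1/10}$, the fast transform with its standard sparsity needs $\Omega(k\log k)$ dimensions.

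## 1 Introduction

The lemma of Johnson and Lindenstrauss [11] reduces $n$ Euclidean points to $O(\varepsilon^{-2}\log n)$ dimensions at the cost of a relative error $\varepsilon$ in their distances. It hardly matters which random matrix performs the reduction. Signs work [1], as does any centred subgaussian distribution [16], and as does the fast transform of [2]. We ask how much of this freedom survives when volumes must be preserved too.

Say that a linear map $f$ *preserves $(k,\varepsilon)$-volumes* of a set $P$ if every $S\subseteq P$ with $2\le|S|\le k$ satisfies
$$(1-\varepsilon)^{|S|-1}\,\mathrm{vol}(S)\le \mathrm{vol}(f(S))\le(1+\varepsilon)^{|S|-1}\,\mathrm{vol}(S),$$
where $\mathrm{vol}$ is the $(|S|-1)$-dimensional volume of the convex hull. Magen [14] achieved this in $O(k\varepsilon^{-2}\log n)$ dimensions, using the distance lemma as a black box. Magen and Zouzias [15] reduced the dimension to $O(k/\varepsilon+\varepsilon^{-2}\log n)$ by an argument specific to Gaussian matrices. Their paper closes by asking whether the improvement extends to signs or to the fast transform. We show that in general it extends to neither, and we find the exact extent to which it holds for i.i.d. subgaussian entries.

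Let $\xi$ have mean zero and variance one. Let $X$ be a $d\times N$ matrix of independent copies of $\xi$, and put $\Pi=X/\sqrt d$. For even $m$ let $Y_m=\xi_1-\xi_2+\dots-\xi_m$ be an alternating sum of independent copies, and define
$$H(m)=-\log\Pr\big[|Y_m|\le e^{-\varepsilon m}\big],\qquad \Lambda=\max_{2\le m\le k,\ m\text{ even}}\ \frac{m}{1+H(m)} .$$

**Theorem 1 (Main theorem).** *Suppose that $E\,e^{\xi^2/K^2}\le2$, that $2\le k\le n^{1/4}$ and that $n^{-1/4}\le\varepsilon\le1/2$. Put*
$$D=\frac k\varepsilon+\frac{\log n}{\varepsilon^2}+\Lambda\log n .$$
*There are constants $c,C>0$, depending only on $K$, for which the following hold.*

*(a) If $d\le cD$, there is an $n$-point set whose $(k,\varepsilon)$-volumes $\Pi$ preserves with probability at most $1/4$.*

*(b) If $d\ge CD$, then for every $N$ and every $n$-point set in $\mathbb R^N$, the map $\Pi$ preserves its $(k,\varepsilon)$-volumes with probability at least $1-1/n$.*

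The parameter $\Lambda$ concerns a single real random variable and is usually easy to estimate. Write $D_0=k/\varepsilon+\varepsilon^{-2}\log n$.

**Corollary 1.** *In the range of Theorem 1, the required dimension has the following order. The constants are absolute, except that in the first row they depend on $K$ and on the density bound.*

| Distribution of the entries | Dimension |
|---|---|
| subgaussian with bounded density | $D_0$ |
| uniform on $\pm1$ | $D_0+k\log n/\log k$ |
| uniform on $2^b$ equally spaced values | $D_0+k\log n/(b+\log k)$ |
| Gaussian with probability $\alpha\le1/2$, otherwise a random sign | $D_0+k\log n/(\alpha k+\log k)$ |

So $b$-bit entries match the Gaussian dimension exactly when $b+\log k=\Omega(\min\{\varepsilon^2k,\varepsilon\log n\})$. Signs match it for $k=O(\varepsilon^{-2}\log\frac1\varepsilon)$ and for $k\ge n^{\Omega(\varepsilon)}$, and they fall short in between. Making an $\varepsilon^2$ fraction of the signs Gaussian always repairs the loss.

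The fast transform is, up to scaling, $RW\Sigma$. Here $\Sigma$ is a diagonal matrix of random signs, $W$ is the $N\times N$ Walsh–Hadamard matrix, and $R$ is a $d\times N$ matrix whose entries are independently Gaussian with probability $q$ and zero otherwise. For Euclidean distances, [2] takes $q=\Theta(\log^2n/N)$.

**Theorem 2.** *There is an absolute constant $c>0$ such that for all large $n$ there is an $n$-point set $P\subset\mathbb R^N$, with $N\le n$ a power of two, having the following property. If $3\le k\le n^{1/10}$ and $qNd\le c\,k\log k\log^2n$, then with probability at least $0.9$ the map $RW\Sigma$ sends some affinely independent subset of $P$ of size at most $k$ to a set of volume zero. In particular, $q=\Theta(\log^2n/N)$ forces $d=\Omega(k\log k)$.*

The term $\varepsilon^{-2}\log n$ is necessary already for distances, by Larsen and Nelson [13]; see Jain [10] for the behaviour at smaller $\varepsilon$. Zouzias [19] studied volume preservation in very low dimension. The earlier results closest to our new term concern linear independence. Bshouty and Mazzawi [6] determined the order of the number of rows that a $0/1$ matrix needs for every $k$ columns to be independent, and there too one meets $k\log n/\log k$. Ferber, Sah, Sawhney and Zhu [8] found the threshold for random sign matrices when $k$ is proportional to the number of rows. These results say when the faces of one particular point set keep a nonzero volume. Theorem 1 controls the size of the volume, for all point sets and all subgaussian distributions.

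The proof in [15] rests on an invariance principle: the relative change in the volume of $S$ has a distribution independent of $S$. Each set of size $s$ then fails with probability $e^{-\Omega(\varepsilon^2sd)}$, which allows a union bound. For signs this estimate is false, since any set containing $e_1$ and $e_2$ is flattened with probability at least $2^{-d}$. However, such a failure is shared by many sets and is visible on a few coordinates. We therefore consider a *minimal* subspace that loses volume, and show that its contracted directions are spread over many coordinates. For spread directions we prove a small ball inequality that handles all scales of contraction at once.

Several ideas are borrowed. The division into spread and concentrated directions follows Rudelson and Vershynin [17]. The Fourier approach to multidimensional small ball bounds is that of Halász [9]; see also [7]. Determining a kernel vector from a few rows and testing it on the others is a device found in [12], and we make it quantitative using spectral sparsification [4]. Theorem 2 adapts the subspace argument of Błasiok, Lopatto, Luh, Marcinek and Rao [5], and cancels $\Sigma$ by listing all sign patterns, as in [3].

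## 2 Notation and Preliminaries

Logarithms are natural. Constants $c,C,C_1,\dots$ depend at most on $K$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $g_1,\dots,g_d\in\mathbb R^N$ for the rows of $X$. For $I\subseteq[N]$, the space $\mathbb R^I$ is spanned by the $e_i$ with $i\in I$. The vector $x_I$ and the matrix $A_I$ are obtained by setting the coordinates, or rows, outside $I$ to zero. We put
$$\Gamma=\varepsilon^{-2}+\Lambda,\qquad \varphi(t)=E\,e^{it\xi},\qquad \psi(t)=1-|\varphi(t)|^2 .$$
The characteristic function of $Y_m$ is $|\varphi|^m$.

Let $V$ be an $s$-dimensional subspace, and let the columns of $U$ be an orthonormal basis of it. Denote by $\lambda_1(V)\le\dots\le\lambda_s(V)$ the eigenvalues of $U^t\Pi^t\Pi U$. If $S$ is affinely independent and $V=\mathrm{span}(S-S)$, then
$$2\log\frac{\mathrm{vol}(\Pi S)}{\mathrm{vol}(S)}=\sum_j\log\max\{\lambda_j,\tfrac12\}-\Delta(V),\qquad \Delta(V):=\sum_{\lambda_j<1/2}\log\frac1{2\lambda_j}.\tag{1}$$
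The *deficit* $\Delta(V)$ may be infinite. The first sum in (1) behaves in the same way for all subgaussian entries, as the next lemma shows. Its proof is in the Appendix.

**Lemma 1.** *Let $\mathcal D\subset\mathbb R^N$ be finite, let $\ell\ge\max\{1,\log|\mathcal D|\}$, and put $\theta=\ell/d$. Suppose that $\theta$ and $k/d$ are at most a small constant $c_0$. With probability at least $1-e^{-\ell}$, every subspace $V$ of dimension $s\le2k$ spanned by vectors of $\mathcal D$ has these properties.*

*(i) At most $C_1\theta s$ of the $\lambda_j(V)$ are below $1/2$.*

*(ii) Every subspace $V'\subseteq V$ has $\sum_j\lambda_j(V')\le2\dim V'+C\theta s$.*

*(iii) $\big|\sum_j\log\max\{\lambda_j(V),\frac12\}\big|\le Cs(\sqrt\theta+k/d)$.*

For a matrix $A$ with $J$ columns, let $F(A)=\log\det(\mathrm{Id}+A^tA)$.

**Lemma 2.** *Let $A$ and $B$ have $J$ columns.*

*(i) $F(A+B)\le F(A)+F(B)+J$. If $A^tA\preceq2B^tB$, then $F(A)\le F(B)+J$.*

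*(ii) If the columns of $A$ lie in $V$, then $F(A)-\Delta(V)-J\le F(\Pi A)\le F(A)+\sum_j\lambda_j(V)$.*

*Proof.* Part (i) follows from $(A+B)^t(A+B)\preceq2A^tA+2B^tB$, from the monotonicity of the determinant, and from the inequality $\det(\mathrm{Id}+M+M')\le\det(\mathrm{Id}+M)\det(\mathrm{Id}+M')$ for $M,M'\succeq0$.

For (ii), write $A$ in an orthonormal eigenbasis of $V$, and let $m_T\ge0$ be the principal minors of $AA^t$ in that basis. Then $e^{F(a\Pi A)}=\sum_Tm_T\prod_{j\in T}a^2\lambda_j$, whereas $e^{F(A)}=\sum_Tm_T$. Taking $a=1$ gives the upper bound. Taking $a=\sqrt2$ gives $F(\sqrt2\,\Pi A)\ge F(A)-\Delta(V)$, and (i) finishes the proof. □

## 3 A Regular Set of Points Loses Its Volume

The term $\Lambda\log n$ is forced by the regular simplex $\{e_1,\dots,e_n\}$. We find a face on which an alternating sum of the vertices is almost annihilated.

**Lemma 3.** *Let $k\le n^{1/4}$ and $\Lambda\ge16\varepsilon^{-2}$. If $d\le\frac1{64}\Lambda\log n$, then $\Pi$ preserves the $(k,\varepsilon)$-volumes of $\{e_1,\dots,e_n\}$ with probability at most $1/4$.*

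*Proof.* Let $m$ attain the maximum defining $\Lambda$, so that $m\ge\Lambda\ge16\varepsilon^{-2}\ge64$. Put $t=2\lfloor m/16\rfloor\in[m/16,m/8]$ and $\delta=e^{-\varepsilon m}$. Let $h(y)=e^{-y^2/2\delta^2}=E\,e^{i\tau y}$, where $\tau\sim\mathcal N(0,\delta^{-2})$. Then
$$p:=E\,h(Y_t)=E|\varphi(\tau)|^t\ge E|\varphi(\tau)|^m=E\,h(Y_m)\ge e^{-1/2-H(m)}\ge e^{-m/\Lambda}.$$

Fix $t$ disjoint blocks of $\nu=\lfloor n/t\rfloor$ coordinates. For each choice of one index $i_j$ from each block, let $x=\sum_{j=1}^t(-1)^je_{i_j}$. Summing over all choices, define
$$Z=\sum_x\prod_{r=1}^dh(\langle g_r,x\rangle),\qquad\text{so that}\qquad EZ=\nu^tp^d .$$
Suppose that $x$ and $x'$ agree in exactly $a$ blocks. Given the entries of $g_r$ on the support of $x$, the variable $\langle g_r,x'\rangle$ is a constant plus a signed sum of $t-a$ fresh entries. The conditional expectation of $h(\langle g_r,x'\rangle)$ is therefore at most $E|\varphi(\tau)|^{t-a}$, which is at most $p^{1-a/t}$ by Jensen's inequality. Hence
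$$\frac{EZ^2}{(EZ)^2}\le\sum_{a=0}^t\binom ta\nu^{-a}p^{-ad/t}=\Big(1+\frac{p^{-d/t}}\nu\Big)^t\le e^{1/32},$$
where we used $p^{-d/t}\le e^{16d/\Lambda}\le n^{1/4}$, $\nu\ge n/2t$ and $t\le n^{1/4}/8$.

By Chebyshev's inequality, $Z\ge EZ/2$ with probability at least $3/4$. In that case some $x$ has $e^{-\|Xx\|^2/2\delta^2}\ge p^d/2$, and so
$$\|\Pi x\|^2\le2\delta^2(m/\Lambda+1)\le m\,e^{-2\varepsilon m}.\tag{2}$$

The vectors $e_{i_j}-e_{i_1}$, $2\le j\le t$, span a parallelotope of volume $\sqrt t$, and the first $t-2$ of them span one of volume $\sqrt{t-1}$. Since $x=\sum_{j\ge2}(-1)^j(e_{i_j}-e_{i_1})$, replacing the last vector by $x$ changes neither the volume of the parallelotope nor that of its image. If volumes were preserved, we would have
$$(1-\varepsilon)^{t-1}\sqrt t\le(1+\varepsilon)^{t-2}\sqrt{t-1}\,\|\Pi x\|,$$
and thus $\|\Pi x\|\ge e^{-3\varepsilon t}\ge e^{-3\varepsilon m/8}$. Together with (2) this gives $\sqrt m\ge e^{5\varepsilon m/8}$. That is impossible, because $\varepsilon m\ge4\sqrt m$. □

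*Remark:* For $b$-bit entries, choosing the matrix carefully does not remove the new term. The reason is the usual pigeonhole argument (cf. [6,8]). With $t=\lfloor k/2\rfloor$, sums of $t$ columns take at most $(t2^b)^d$ values. If this is less than $\binom nt$, two such sums coincide and a face of the regular simplex is flattened. Every such matrix thus needs $d=\Omega(k\log n/(b+\log k))$ when $k\le n^{1/4}$.

## 4 Loss of Volume in the General Case

We now prepare the proof that no point set is substantially worse. The first step restates the definition of $\Lambda$ in Fourier terms.

**Lemma 4.** *Let $0\le a\le k$, and let $y$ be a Gaussian variable with any mean and with standard deviation $\sigma\ge e^{\varepsilon a}$. Then $E\,e^{-a\psi(y)}\le25\,e^{-a/\Gamma}$.*

*Proof.* Since $\Gamma\ge4$, we may assume $a\ge2$. Let $m$ be the largest even integer not exceeding $a$, and put $\delta=e^{-\varepsilon m}$. We have $e^{-2\psi}\le1-\psi$ when $\psi\le1/2$, so $e^{-a\psi}\le|\varphi|^m+e^{-m/2}$ everywhere. Also
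$$E|\varphi(y)|^m=E\,e^{iyY_m}\le E\,e^{-\sigma^2Y_m^2/2}\le E\,e^{-Y_m^2/2\delta^2}.$$

The variable $Y_m$ is the difference of two independent, identically distributed variables. Let $\pi_i$ be the probability that one of them lies in $[i\delta,(i+1)\delta)$. The probability that their interval indices differ by $j$ is $\sum_i\pi_i\pi_{i+j}\le\sum_i\pi_i^2\le e^{-H(m)}$, and on this event $|Y_m|\ge(|j|-1)\delta$. Summing over $j\in\mathbb Z$ gives
$$E\,e^{-Y_m^2/2\delta^2}\le5e^{-H(m)}\le5e^{1-m/\Lambda}.$$
The lemma follows from $m\ge a-2$ and $(5e+1)e^{1/2}<25$. □

Let $1\le J\le s\le k$. Call an $N\times J$ matrix $A$ *$s$-spread* if
$$F(A_{I^c})\ge\frac{\varepsilon s}8+J\log\frac{2es}J\qquad\text{whenever }|I|\le s/2 .$$

The next lemma is the key estimate. Its bound does not depend on $N$, nor on how $F(A)$ is divided among the singular values of $A$. The proof gives each coordinate a budget, and spends more of it in directions where $A$ is larger.

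**Lemma 5.** *If $A$ is $s$-spread and $g$ is a row of $X$, then*
$$E\,e^{-\|A^tg\|^2/2}\le\beta:=25^J\,e^{-s/(16\Gamma)}.$$

*Proof.* Let $y=A\gamma$, where $\gamma$ is a standard Gaussian vector in $\mathbb R^J$. Since $|\varphi|\le e^{-\psi/2}$,
$$E\,e^{-\|A^tg\|^2/2}=E\prod_i\varphi(y_i)\le E\exp\Big(-\tfrac12\sum_i\psi(y_i)\Big).$$
It suffices to show that $(\frac12,\dots,\frac12)$ belongs to
$$\mathcal K=\Big\{w\in[0,\infty)^N:\ E\exp\Big(-\sum_iw_i\psi(y_i)\Big)\le\beta\Big\}.$$

This set is closed and convex, and it is closed under increasing coordinates. If it misses $(\frac12,\dots,\frac12)$, separation gives a probability vector $u$ with $\langle u,w\rangle>1/2$ for all $w\in\mathcal K$. After averaging $u$ with the uniform vector, we may assume that all $u_i$ are positive and that
$$\langle u,w\rangle>1/4\qquad\text{for all }w\in\mathcal K.\tag{3}$$
We construct a $w$ that violates (3).

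Let $I=\{i:u_i>2/s\}$, so $|I|\le s/2$. For $i\notin I$ put $q_i=\lfloor\sqrt{2/(su_i)}\rfloor\ge1$. Then
$$q_i^2u_i\le2/s,\qquad\sum_{i\notin I}q_i^{-2}\le\sum_i2su_i=2s .$$
For $T\subseteq I^c$, let $v_T$ be the determinant of the covariance matrix of $(q_iy_i)_{i\in T}$, with $v_\emptyset=1$. It vanishes when $|T|>J$. Expanding in principal minors gives
$$e^{F(A_{I^c})}=\sum_{T\subseteq I^c}v_T\prod_{i\in T}q_i^{-2}\le\max_Tv_T\sum_{j=0}^J\frac{(2s)^j}{j!}\le\Big(\frac{2es}J\Big)^J\max_Tv_T .$$
As $A$ is spread, a maximizing set $T$ has $v_T\ge e^{\varepsilon s/8}$.

Order $T$ arbitrarily, and let $\sigma_i$ be the conditional standard deviation of $q_iy_i$ given its predecessors. Then $\prod_{i\in T}\sigma_i^2=v_T$. Moreover $\sigma_i\ge1$: by maximality, even the variance conditional on all the other members of $T$, which equals $v_T/v_{T\setminus\{i\}}$, is at least $1$. We can therefore choose numbers $a_i\ge0$ with $e^{\varepsilon a_i}\le\sigma_i$ and $\sum_{i\in T}a_i=s/16$.

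Set $w_i=a_iq_i^2$ on $T$ and $w_i=0$ elsewhere. The inequality $1-\cos qx\le q^2(1-\cos x)$ for integers $q$ implies $\psi(qt)\le q^2\psi(t)$. Applying Lemma 4 conditionally, from the last member of $T$ to the first, we obtain
$$E\exp\Big(-\sum_iw_i\psi(y_i)\Big)\le E\exp\Big(-\sum_{i\in T}a_i\psi(q_iy_i)\Big)\le\beta .$$
So $w\in\mathcal K$. But $\langle u,w\rangle\le\frac2s\cdot\frac s{16}=\frac18$, contradicting (3). □

A matrix that is not spread is concentrated on a small set of coordinates. As $N$ is unbounded, we need to confine that set to a short list.

**Lemma 6.** *For every subspace $\mathcal E\subseteq\mathbb R^N$ of dimension at most $n$ there is a set $L\subseteq[N]$, with $|L|\le nk^2$, having the following property. Every $I$ with $|I|\le k/2$ has a subset $I_0\subseteq I\cap L$ such that $\|x_{I_0^c}\|^2\le2\|x_{I^c}\|^2$ for all $x\in\mathcal E$.*

*Proof.* For $t=1,\dots,k$ let $R_t=[N]\setminus(L_1\cup\dots\cup L_{t-1})$, and let $L_t$ consist of those $i\in R_t$ for which some $x\in\mathcal E$ has $x_i^2>\|x_{R_t}\|^2/k$. These are the indices at which the orthogonal projection onto $\{x_{R_t}:x\in\mathcal E\}$ has a diagonal entry above $1/k$. Its trace is at most $n$, so $|L_t|\le nk$. Put $L=\bigcup_tL_t$.

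The $L_t$ are disjoint, so $I$ misses some $L_t$. Take $I_0=I\setminus R_t$. For $x\in\mathcal E$,
$$\|x_{I\setminus I_0}\|^2\le\frac{|I|}k\|x_{R_t}\|^2\le\tfrac12\|x_{I_0^c}\|^2 .$$
Since $\|x_{I_0^c}\|^2=\|x_{I^c}\|^2+\|x_{I\setminus I_0}\|^2$, the claim follows. □

Finally, the contracted directions of a subspace can be read off from a few rows.

**Lemma 7.** *Let $u_1,\dots,u_d\in\mathbb R^s$ and $M=\sum_ru_ru_r^t$. There are integers $0\le w_r\le38d$, at most $4s$ of them nonzero, such that $M\preceq\sum_rw_ru_ru_r^t\preceq19M$.*

*Proof.* Batson, Spielman and Srivastava [4, Theorem 3.1] show that any sum $M'$ of matrices $uu^t$ on $\mathbb R^s$ has a nonnegative reweighting $M''$, with at most $4s$ nonzero weights, satisfying $M'\preceq M''\preceq9M'$.

Let $M^+$ be the pseudoinverse of $M$, and discard the vectors with $u_r^tM^+u_r<1/(2d)$. Their total contribution is at most $M/2$, so the remaining sum has $M/2\preceq M'\preceq M$. Reweight $M'$, double the weights, and round them up to integers. The result lies between $M$ and $19M$. In particular $w_ru_r^tM^+u_r\le19$, and so $w_r\le38d$. □

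## 5 Proof of the Main Theorem

*Proof (of Theorem 1(a)).* It is enough to prove a lower bound of the order of each term of $D$.

Larsen and Nelson [13, Theorem 2] give, for $(\log_2n)^{0.5001}/\sqrt n<\varepsilon'<1$, an $n$-point set that requires $\Omega(\varepsilon'^{-2}\log(\varepsilon'^2n))$ dimensions for any map keeping squared distances within $1\pm\varepsilon'$. Taking $\varepsilon'=3\varepsilon$ gives the term $\varepsilon^{-2}\log n$ when $\varepsilon\le1/4$. For larger $\varepsilon$, the packing bound $\Omega(\log n)$ for the regular simplex suffices.

This also covers the third term if $\Lambda<16\varepsilon^{-2}$. Otherwise Lemma 3 applies.

The first term is likewise covered if $k<2/\varepsilon$. Otherwise let $s=k-1$, and take a set containing $S=\{0,e_1,\dots,e_s\}$. By the Cauchy–Binet formula,
$$E\,\frac{\mathrm{vol}(\Pi S)^2}{\mathrm{vol}(S)^2}=\binom ds\frac{s!}{d^s}\le e^{-s(s-1)/2d}.$$
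Preservation requires the ratio to be at least $e^{-4\varepsilon s}$. If $d\le k/(20\varepsilon)$, Markov's inequality bounds the probability of this by $e^{-\varepsilon s}<1/4$. □

*Proof (of Theorem 1(b)).* Put $\ell=4\log(nd)$ and $\theta=\ell/d$. Note that $\Gamma\le\varepsilon^{-2}+k\le n$, and that $\theta$ decreases with $d$. By taking the constant in $d\ge CD$ large, we can thus ensure
$$\theta\le\eta/\Gamma\le\eta\varepsilon^2,\qquad k/d\le\eta\varepsilon,\tag{4}$$
where $\eta>0$ is a constant as small as we please.

Let $P$ be the point set, and let $L$ be given by Lemma 6 for $\mathcal E=\mathrm{span}(P-P)$. We apply Lemma 1 to $\mathcal D=(P-P)\cup\{e_i:i\in L\}$, which has at most $n^4$ elements. Let $\mathcal F$ be the family of subspaces of dimension at most $k$ that are either spanned by vectors of $P-P$, or equal to $\mathbb R^I$ for some $I\subseteq L$. We will show that, with high probability,
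$$\Delta(V)\le\varepsilon\dim V\qquad\text{for all }V\in\mathcal F.\tag{5}$$

This suffices. For an affinely independent $S\subseteq P$ of size $s+1\le k$, Lemma 1(iii) together with (1), (4) and (5) gives
$$e^{-\varepsilon s}\le\mathrm{vol}(\Pi S)/\mathrm{vol}(S)\le e^{\varepsilon s/2},$$
which is within $(1\pm\varepsilon)^s$. Affinely dependent sets remain dependent.

*Step 1: witnesses.* A *label* is a triple $(V,w,J)$ in which

- $V\in\mathcal F$ has some dimension $s\ge1$,
- $w\in\{0,\dots,38d\}^d$ has at most $4s$ nonzero entries, and
- $J$ is an integer with $1\le J\le C_1\theta s$.

For given $s$ there are at most $e^{s\ell}(39d^2)^{4s}s\le e^{6s\ell}$ labels.

Fix an orthonormal basis $U$ of each $V$, and put $u_r=U^tg_r/\sqrt d$. Let $\mu_1\le\dots\le\mu_s$ be the eigenvalues of $\sum_rw_ru_ru_r^t$, with orthonormal eigenvectors $v_1,\dots,v_s$ chosen by a fixed measurable rule. The *witness* of the label is the $N\times J$ matrix $A$ with columns
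$$(\mu_j+e^{-\varepsilon s})^{-1/2}\,Uv_j,\qquad j=1,\dots,J.$$
It depends only on the rows $g_r$ with $w_r\ne0$.

Call the label *bad* if its witness is $s$-spread and $\|\Pi A\|\le1$. The second condition implies $\sum_r\|A^tg_r\|^2\le dJ$. Condition on the rows that determine $A$. At least $d/2$ independent rows remain, so Markov's inequality and Lemma 5 bound the probability that the label is bad by
$$e^{dJ/2}\,25^{dJ}\,e^{-sd/(32\Gamma)}\le\exp\Big(4C_1s\ell-\frac{s\ell}{32\eta}\Big)\le e^{-8s\ell}.$$
Summing over labels, we see that with probability at least $1-2e^{-\ell}\ge1-1/n$ no label is bad and the conclusions of Lemma 1 hold. We assume this from now on.

*Step 2: a minimal counterexample has a large witness.* Suppose that (5) fails, and take a violating $V\in\mathcal F$ of least dimension $s$. Let $J$ be the number of $\lambda_j(V)$ below $1/2$. By Lemma 1(i), $1\le J\le C_1\theta s$. Choose $w$ by Lemma 7, and let $A$ be the witness of $(V,w,J)$.

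The lower bound in Lemma 7 gives $\|\Pi A\|\le1$. The upper bound gives $\mu_j\le19\lambda_j$. Since $\Delta(V)>\varepsilon s$, it follows that
$$F(A)\ge\sum_{j\le J}\Big(\min\Big\{\log\frac1{\lambda_j},\varepsilon s\Big\}-\log20\Big)\ge\varepsilon s-3J .$$

*Step 3: this witness is spread.* Let $|I|\le s/2$. If $V\subseteq\mathcal E$, take $I_0$ from Lemma 6. Otherwise $V\subseteq\mathbb R^L$, and we take $I_0=I\cap L$. Write $A=B+Z$ with $B=A_{I_0}$ and $Z=A_{I_0^c}$. In both cases $Z^tZ\preceq2A_{I^c}^tA_{I^c}$.

The minimality of $s$ gives $\Delta(\mathbb R^{I_0})\le\varepsilon s/2$. The columns of $Z$ span a subspace of dimension at most $J$ inside $V+\mathbb R^{I_0}$, which is spanned by at most $2s$ vectors of $\mathcal D$. Hence Lemma 2 and Lemma 1(ii) yield
$$\begin{aligned}
F(A)&\le F(B)+F(Z)+J,\\
F(B)&\le F(\Pi B)+J+\varepsilon s/2,\\
F(\Pi B)&\le F(\Pi A)+F(\Pi Z)+J\le F(\Pi Z)+2J,\\
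F(\Pi Z)&\le F(Z)+2J+C\theta s,\\
F(Z)&\le F(A_{I^c})+J .
\end{aligned}$$
Combining these with Step 2 gives $\varepsilon s/2\le2F(A_{I^c})+11J+C\theta s$. Therefore
$$F(A_{I^c})\ge\varepsilon s/4-C\theta s .$$
On the other hand, $J\log(2es/J)\le\sqrt{2esJ}\le Cs\sqrt\theta$. By (4), for small $\eta$ the two error terms add up to at most $\varepsilon s/8$. So $A$ is $s$-spread and its label is bad, a contradiction. This proves (5). □

*Proof (of Corollary 1).* If $\xi$ has a bounded density, then $\Pr[|Y_m|\le\delta]=O(\delta)$, and so $\Lambda=O(1/\varepsilon)$.

In the other cases $K=O(1)$, and the Berry–Esseen theorem gives $\Pr[|Y_m|\le1]=O(m^{-1/2})$.

For $2^b$ equally spaced values, conditioning on all summands but one gives $\Pr[|Y_m|\le\delta]=O(\delta+2^{-b})$. A sum of $m/2$ entries takes at most $m2^b$ values, so $\Pr[Y_m=0]\ge1/(m2^b)$ by Cauchy–Schwarz. Thus
$$c\,\big(\log m+\min\{\varepsilon m,b\}\big)\le1+H(m)\le C(\log m+b).\tag{6}$$
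It follows that $\varepsilon^{-2}+\Lambda=\Theta(\varepsilon^{-2}+k/(b+\log k))$. Signs are the case $b=1$.

For the mixture, $(1-\alpha)^m/m\le\Pr[|Y_m|\le\delta]\le(1-\alpha)^m+\delta$. This gives (6) with $\alpha m$ in place of $b$, and the last row follows in the same way. □

## 6 The Fast Transform Flattens a Simplex

*Proof (of Theorem 2).* Let $2^a$ and $2^t$ be the largest powers of two not exceeding $\frac14\log_2n$ and $\sqrt n$, respectively. Put $N=2^{a+t}$, and index coordinates by $\mathbb F_2^a\times\mathbb F_2^t$. Let $P$ contain the origin and, for each $z\in\mathbb F_2^t$, all vectors that are $\pm1$ on the block $\mathbb F_2^a\times\{z\}$ and zero elsewhere. These are at most $1+n^{3/4}$ points. Add arbitrary points to reach $n$.

Whatever $\Sigma$ is, $P$ contains a vector $x_z$ such that $\Sigma x_z$ is the indicator of block $z$. Let $h=2^\kappa\ge2$ be the largest power of two less than $k$. For a $\kappa$-dimensional subspace $U\subseteq\mathbb F_2^t$, the set $\{0\}\cup\{x_z:z\in U\}$ is affinely independent and has at most $k$ points.

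The matrix $W$ maps the indicator of a subspace to a multiple of the indicator of its annihilator. Hence $W\Sigma\sum_{z\in U}x_z$ is supported on $\{0\}\times U^\perp$. Let $Q$ be the set of $\omega$ for which column $(0,\omega)$ of $R$ is nonzero. If $Q\cap U^\perp=\emptyset$, the simplex is flattened. It remains to find such a $U$.

For large $n$ the hypothesis implies $q\le1/2$. The set $Q$ is distributed as the set of values of a Poisson number of independent uniform samples from $\mathbb F_2^t$, with mean
$$-2^td\log(1-q)\le2qNd/2^a=O(c\,k\log k\log n).$$
Let $m=\lfloor\kappa(h-1)t/8\rfloor=\Omega(k\log k\log n)$. For small $c$, there are at most $m$ samples with probability at least $0.95$. Adding samples only makes our task harder, so we may consider exactly $m$ of them.

Let $Z$ count the subspaces $U$ for which $U^\perp$ contains no sample. If $\dim(U\cap U')=i$, then the probability that both are counted, divided by the product of their individual probabilities, is
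$$\Big(\frac{1-2/h+2^i/h^2}{(1-1/h)^2}\Big)^m=\Big(1+\frac{2^i-1}{(h-1)^2}\Big)^m\le\exp\Big(\frac{mi}{\kappa(h-1)}\Big)\le2^{ti/4}.$$
Here we used $(2^i-1)/(h-1)\le i/\kappa$, which holds by convexity. For $i=0$ the ratio is exactly $1$.

The space $U$ has at most $h^i$ subspaces of dimension $i$, and each lies in a random $U'$ with probability at most $(h/2^t)^i$. For large $n$ we have $h\le2^{t/4}$, so at most a $2^{-ti/2}$ fraction of pairs have $\dim(U\cap U')=i$. Therefore
$$\Pr[Z=0]\le\frac{\mathrm{Var}\,Z}{(EZ)^2}\le\sum_{i\ge1}2^{-ti/4}\le0.05 .\qquad\square$$

## 7 Discussion

For distances, all subgaussian distributions give the same order of dimension. For volumes they do not, and Theorem 1 shows that the difference is captured by one-dimensional sums. Rotational invariance, which drives the proof in [15], turns out to be unnecessary. What is needed is that sums of the entries avoid exponentially short intervals.

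Our results have three limitations. The constants in Theorem 1(b) depend on $K$, so very sparse matrices fall outside its scope. We have not treated $k$ or $1/\varepsilon$ above $n^{1/4}$. Finally, Theorem 2 is only a lower bound, and it does not exclude attaining the Gaussian dimension with a denser matrix $R$. It would be interesting to know whether, for fixed $\varepsilon$ and $k\ge\log n$, its bound of $k\log k\log^2n$ on the number of nonzero entries is tight.

## Appendix

### Concentration Bounds for the Spectrum

*Proof (of Lemma 1).* The Hanson–Wright inequality [18, Theorem 1.1], applied to $\frac1d\mathrm{Id}_d\otimes Q$, states the following. If $\|Q\|\le1$ and $Q$ has rank at most $j$, then with probability at least $1-2e^{-u}$,
$$\Big|\frac1d\sum_rg_r^tQg_r-\mathrm{tr}\,Q\Big|\le C\Big(\sqrt{ju/d}+u/d\Big).\tag{7}$$

There are at most $e^{s\ell}$ subspaces $V$ of dimension $s$ to consider. For each of them, let $U$ be an orthonormal basis and put $M=U^t\Pi^t\Pi U-\mathrm{Id}$. Let $m_1\ge\dots\ge m_s$ be the numbers $|\lambda_j-1|$ in decreasing order.

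The sum $m_1+\dots+m_j$ is the maximum of $\mathrm{tr}(A^tMB)$ over $s\times j$ matrices $A,B$ of operator norm at most $1$. That unit ball has a $\frac14$-net of size $9^{sj}$, and restricting $A$ and $B$ to the net loses at most a factor $2$. Apply (7) to the matrices $Q=UAB^tU^t$ from the net with $u=10s(j+\ell)$, and to $Q=UU^t$ with $u=10s\ell$. By a union bound, with probability at least $1-e^{-\ell}$, all $V$ and $j$ satisfy
$$m_1+\dots+m_j\le Cj(\sqrt{\eta_j}+\eta_j),\quad\text{where }\eta_j=\frac sd+\frac{\theta s}j,\qquad\text{and}\qquad|\mathrm{tr}\,M|\le Cs\sqrt\theta.\tag{8}$$

Let $j$ be the number of $m_i$ exceeding $1/2$, and let $T$ be their sum. If $j\ge1$, then (8) and $s/d\le2c_0$ give
$$\frac j2\le T\le\frac j8+C'j\eta_j\le\frac j4+C'\theta s .$$
Thus both $j$ and $T$ are $O(\theta s)$, which proves (i). The sum in (ii) is at most the sum of the $\dim V'$ largest eigenvalues for $V$, and hence at most $\frac32\dim V'+T$. This proves (ii).

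For (iii), note that $|\log\max\{\lambda,\frac12\}-(\lambda-1)|$ is at most $(\lambda-1)^2$ if $|\lambda-1|\le1/2$, and at most $|\lambda-1|$ otherwise. By (8),
$$\min\{m_j^2,1\}\le C\min\{\eta_j,1\}\le C\big(s/d+\sqrt{\theta s/j}\big).$$
The quantity in (iii) is therefore at most
$$|\mathrm{tr}\,M|+T+\sum_j\min\{m_j^2,1\}\le Cs\big(\sqrt\theta+k/d\big).\qquad\square$$
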